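# A Short Self-Contained Proof of the Convergence of Descent Iterates for Analytic Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Absil, Mahony and Andrews proved that a sequence satisfying their strong descent conditions for a real analytic cost function on $\mathbb R^n$ either escapes to infinity or converges to a single point. Their proof and its later versions quote the Łojasiewicz gradient inequality, which carries most of the difficulty. We prove the theorem, with the same hypotheses and conclusion, without quoting that inequality. Besides basic algebra and calculus, we use three textbook facts: Weierstrass division, unique factorization of convergent power series, and the Newton–Puiseux theorem. The gradient inequality is obtained from one application of the chain rule in a field of Puiseux series. Convergence then follows from the monotonicity of one scalar quantity.

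**Key words.** descent methods, real analytic functions, single limit-point convergence, Łojasiewicz gradient inequality, Weierstrass division, Puiseux series

## 1 Introduction

The classical theory of line-search and trust-region methods shows that accumulation points of the iterates are critical points of the cost. It leaves open whether the iterates converge. Absil, Mahony and Andrews [AMA05, Theorem 3.2] settled this question for analytic costs, under two mild descent conditions, by adapting an argument of Łojasiewicz [Loj84] for gradient flows. They also showed that their theorem fails for $C^\infty$ costs.

Their proof has two parts of very unequal depth. The first is the Łojasiewicz gradient inequality, which they quote as their Lemma 2.1. The second bounds the length of the sequence and traps it near an accumulation point. Later treatments, such as [ABS13, SU15], generalize the second part and continue to assume or quote the first. Since analyticity enters only through the inequality, a simpler proof of the whole theorem has to deal with it.

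The known proofs of the inequality draw on substantial theories. Łojasiewicz [Loj65] used semianalytic sets. The shorter proofs of Bierstone and Milman [BM88], Kurdyka and Parusiński [KP94], and Łojasiewicz and Zurro [LZ99] use subanalytic geometry, as does the recent account of Valette [Val25]. Bierstone and Milman [BM97] and Feehan [Fee19] use resolution of singularities. Lejeune-Jalabert and Teissier [LT08, Complément 1] complexify the function and apply their theory of integral closure of ideals, which is built on normalized blow-ups. More elementary arguments treat special cases: see Denkowski [Den14], following Płoski [Pło88], for an isolated complex critical point, and Yoshizawa [Yos26, Appendix A] for $n\le3$.

The contribution of this paper is a complete proof of the convergence theorem that needs none of these theories. It applies in every dimension and to arbitrary critical sets. The idea is as follows. Write $u=\phi(x)$, introduce a scale factor $s$, and set $v=s\nabla\phi(x)/u$. Along a curve parametrized by $u$, the chain rule gives

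$$s=\sum_{i=1}^n v_i\,u\frac{dx_i}{du}. \tag{1}$$

If $x_i$ and $v_i$ are Puiseux series in $u$ without negative powers, the right-hand side vanishes at $u=0$. Thus $s$ is as small as a positive power of $u$, and this is the gradient inequality. Comparing orders along curves in this way is classical; see, e.g., [Den14, Val25]. The usual difficulty is to produce the curves and to obtain one exponent for all of them. Here the "curves" are field embeddings, and the exponent comes from the degree of a single minimal polynomial.

The closest earlier arguments are those of [LT08] and [Pło88, Den14]. We take from the former the algebraic view of the inequality, and from the latter the idea of reading it off the coefficients of a monic polynomial. What we believe to be new is the short route given in Section 2.

The paper is organized as follows. Section 2 proves the gradient inequality. Section 3 proves the convergence theorem and compares the argument with earlier ones. Section 4 concludes.

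## 2 The gradient inequality for analytic cost functions

Throughout, $\|\cdot\|$ is the Euclidean norm. The aim of this section is to prove the following form of Łojasiewicz's inequality.

**Theorem 2.1 (gradient inequality)** *Let $\phi$ be real analytic near $0\in\mathbb R^n$, with $\phi(0)=0$. Then there are an integer $N\ge2$ and a radius $r>0$ such that*

$$\|\nabla\phi(x)\|\ge|\phi(x)|^{1-1/N}\qquad\text{whenever }\|x\|<r. \tag{2}$$

### 2.1 Classical facts

For $0\le j\le m$, let $\mathcal O_j=\mathbb C\{u,z_1,\dots,z_j\}$ be the ring of convergent power series in the indicated variables, and let $\mathcal O=\mathcal O_m$. We use the following results. For (F1) and (F2) see [GH78, Chapter 0, §1], and for (F3) see [Wal50, Chapter IV, §3].

- **(F1) Weierstrass division.** Let $j\ge1$ and $G\in\mathcal O_j$. If $G(0,\dots,0,z_j)$ has finite order $\nu$ at $z_j=0$, then $\mathcal O_j=G\,\mathcal O_j+\sum_{0\le i<\nu}z_j^i\,\mathcal O_{j-1}$.
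- **(F2) Factoriality.** Each $\mathcal O_j$ is a unique factorization domain. Consequently, if an element of an extension field is integral over $\mathcal O_j$, its minimal polynomial over the fraction field of $\mathcal O_j$ has coefficients in $\mathcal O_j$.
- **(F3) Newton–Puiseux.** If $F$ is an algebraically closed field of characteristic zero, then the field $\bigcup_{e\ge1}F((u^{1/e}))$ of formal Puiseux series is algebraically closed.

The *order* of a Puiseux series is the least exponent of $u$ occurring in it. The zero series has order $+\infty$.

### 2.2 Proof of the inequality

We begin with the usual Noether normalization for power series, with two small changes. The variable $u$ is kept fixed, and we work modulo the square of the ideal. The square will justify the chain rule.

**Lemma 2.2 (normalization)** *Let $P$ be a prime ideal of $\mathcal O$ with $u\notin P$. After a linear change of the variables $z=(z_1,\dots,z_m)$, there are an index $d$ and polynomials $Q_1,\dots,Q_t\in\mathbb C[z]$ such that $P\cap\mathcal O_d=\{0\}$ and*

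$$\mathcal O=P^2+\mathcal O_dQ_1+\dots+\mathcal O_dQ_t. \tag{3}$$

*Proof.* Equation (3) holds with $d=m$ and the single polynomial $1$. Choose coordinates and polynomials for which it holds with $d$ as small as possible.

Suppose that $P\cap\mathcal O_d$ contains some $G\neq0$. Since $P$ is prime and $u\notin P$, we may divide $G$ by a power of $u$ and assume that $G(0,z)\not\equiv0$. As $G$ is not a unit, $G(0,0)=0$. Hence $d\ge1$, and a linear change of $z_1,\dots,z_d$ gives $G(0,\dots,0,z_d)\not\equiv0$. Applying (F1) to $G^2$ yields $\mathcal O_d\subset P^2+\sum_{i<\nu}z_d^i\mathcal O_{d-1}$ for some $\nu$. So (3) holds with $d-1$ and the polynomials $z_d^iQ_j$, contrary to minimality. □

Now let $\phi$ be as in Theorem 2.1. Take $m=2n+1$ and name the variables $z=(s,x_1,\dots,x_n,v_1,\dots,v_n)$. Through its Taylor series, $\phi(x)$ is an element of $\mathcal O$. Consider the $n+1$ elements

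$$u-\phi(x),\qquad uv_i-s\,\partial_i\phi(x)\quad(1\le i\le n). \tag{4}$$

**Proposition 2.3** *Let $P$ be a prime ideal of $\mathcal O$ that contains the elements (4) but not $u$. Then $s^\ell-uH\in P$ for some integer $\ell\ge1$ and some $H\in\mathcal O$.*

*Proof.* Pass to the coordinates of Lemma 2.2, in which $s$, $x_i$ and $v_i$ are linear forms in $z$. The domain $B=\mathcal O/P$ contains $A=\mathcal O_d$ and is a finitely generated $A$-module, so it is integral over $A$. By (F2), the minimal polynomial of the class of $s$ over the fraction field of $A$ is

$$\chi(T)=T^\ell+a_1T^{\ell-1}+\dots+a_\ell,\qquad a_i\in A.$$

Since $\chi(s)\in P$, it suffices to show that $u$ divides every $a_i$ in $A$.

Let $F$ be an algebraic closure of the fraction field of $\mathbb C\{z_1,\dots,z_d\}$ (so $F=\mathbb C$ if $d=0$). Let $\Pi$ be the field of Puiseux series in $u$ over $F$. Expansion in powers of $u$ gives $A\subset F[[u]]\subset\Pi$, and $\chi$ splits in $\Pi$ by (F3). We show that every root $\rho\in\Pi$ of $\chi$ has positive order. The $a_i$ are, up to sign, the elementary symmetric functions of these roots. They will therefore have positive order too, which means that they are divisible by $u$ in $A$.

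Fix $\rho$. Since $\Pi$ is algebraically closed and the fraction field of $B$ is algebraic over that of $A$, the inclusion $A\subset\Pi$ extends to an embedding $B\to\Pi$ that sends the class of $s$ to $\rho$. Write $G\mapsto\widehat G$ for the resulting map $\mathcal O\to\Pi$, whose kernel is $P$. Each $\widehat G$ satisfies a monic equation over $F[[u]]$, and so has nonnegative order.

Let $D=u\,d/du$ act termwise on $\Pi$, that is, $D\sum c_qu^q=\sum qc_qu^q$. This derivation vanishes on $F$ and takes series of nonnegative order to series of positive order. We claim that it obeys the chain rule

$$D\widehat G=u\,\widehat{\partial_uG}+\sum_{j=1}^m\widehat{\partial_{z_j}G}\;D\widehat z_j\qquad\text{for all }G\in\mathcal O. \tag{5}$$

Let $\delta(G)$ be the difference of the two sides. The map $\delta$ is additive and satisfies $\delta(GG')=\widehat G\,\delta(G')+\widehat{G'}\,\delta(G)$. Its kernel is therefore a subring containing $P^2$. The kernel clearly contains each $z_j$. It also contains $A$, because for $G\in A$ we have $D\widehat G=u\,\partial_uG$, while $D\widehat z_j=0$ for $j\le d$ and $\partial_{z_j}G=0$ for $j>d$. By (3) the kernel is all of $\mathcal O$, which proves (5).

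Apply (5) to $G=u-\phi(x)\in P$. As the $x_i$ are linear forms in $z$, this gives $u=\sum_i\widehat{\partial_i\phi}\;D\widehat x_i$. Multiply by $\rho$, substitute $\rho\,\widehat{\partial_i\phi}=u\,\widehat v_i$ from (4), and cancel $u$. We obtain the identity announced in (1):

$$\rho=\sum_{i=1}^n\widehat v_i\,D\widehat x_i.$$

Each $\widehat v_i$ has nonnegative order and each $D\widehat x_i$ has positive order. Hence $\rho$ has positive order. □

*Proof of Theorem 2.1.* Suppose that the theorem fails. Then for each $k\ge2$ there are points $y_k$ arbitrarily close to $0$ with $\|\nabla\phi(y_k)\|<|\phi(y_k)|^{1-1/k}$. Choose one such that $\|y_k\|<1/k$ and such that the number $u_k=\phi(y_k)$, which is nonzero, satisfies $|u_k|<k^{-k}$. Put

$$s_k=|u_k|^{2/k},\qquad w_k=\frac{s_k\nabla\phi(y_k)}{u_k},\qquad p_k=(u_k,s_k,y_k,w_k).$$

Then $s_k<1/k^2$ and $\|w_k\|<|u_k|^{1/k}<1/k$, so $p_k\to0$. By construction, the elements (4) vanish at $p_k$.

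Let $S$ be the set of all $G\in\mathcal O$ such that $G(p_k)\neq0$ for all large $k$. It contains $1$ and $u$, is closed under multiplication, and does not meet the ideal generated by (4). It also contains every element $s^\ell-uH$, because $H(p_k)$ is bounded and $|u_k|/s_k^\ell=|u_k|^{1-2\ell/k}\to0$.

By Zorn's lemma, some ideal $P$ is maximal among the ideals that contain (4) and do not meet $S$. Since $S$ is closed under multiplication, $P$ is prime. It contains neither $u$ nor any $s^\ell-uH$, contradicting Proposition 2.3. □

## 3 Convergence of descent iterations

### 3.1 Main result

We recall the hypotheses of [AMA05].

**Definition 3.1 (strong descent conditions)** *A sequence $\{x_k\}$ in $\mathbb R^n$ satisfies the strong descent conditions for $\phi$ if there is a $\sigma>0$ such that, for all sufficiently large $k$,*

$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|, \tag{6}$$

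$$\phi(x_{k+1})=\phi(x_k)\ \Longrightarrow\ x_{k+1}=x_k. \tag{7}$$

**Theorem 3.2 (Absil, Mahony and Andrews)** *Let $\phi:\mathbb R^n\to\mathbb R$ be real analytic and let $\{x_k\}$ satisfy the strong descent conditions for $\phi$. Then either $\|x_k\|\to\infty$, or $\{x_k\}$ converges to a point of $\mathbb R^n$.*

*Proof.* If $\|x_k\|\not\to\infty$, the sequence has an accumulation point. We may assume that this point is $0$, that $\phi(0)=0$, and that (6) and (7) hold for all $k$. The values $\phi_k=\phi(x_k)$ are nonincreasing and tend to $0$ along a subsequence, so $\phi_k\ge0$. With $N$ and $r$ as in Theorem 2.1, set

$$V_k=\|x_k\|+\frac N\sigma\,\phi_k^{1/N}.$$

We claim that $V_k<r$ implies $V_{k+1}\le V_k$. If $\phi_k=0$, then $\phi_{k+1}=0$, and $x_{k+1}=x_k$ by (7). If $\phi_k>0$, then the concavity of $t^{1/N}$, followed by (6) and (2), gives

$$\frac N\sigma\Big(\phi_k^{1/N}-\phi_{k+1}^{1/N}\Big)\ge\frac{\phi_k-\phi_{k+1}}{\sigma\,\phi_k^{1-1/N}}\ge\|x_{k+1}-x_k\|, \tag{8}$$

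and the claim follows from the triangle inequality.

Now $V_k\to0$ along a subsequence. So $V_k$ falls below $r$ at some index and is nonincreasing from then on. Therefore $V_k\to0$, and $x_k\to0$. □

### 3.2 Discussion

#### 3.2.1 Comparison with earlier proofs

The main saving is in the proof of the gradient inequality. The proofs of the general case listed in Section 1 rest on the structure theory of semianalytic or subanalytic sets, on resolution of singularities, or on normalized blow-ups of analytic spaces. Section 2 replaces this material by Lemma 2.2 and Proposition 2.3. It uses no curve selection lemma, stratification, Nullstellensatz, dimension theory or other Łojasiewicz inequality, and it never needs a Puiseux series to converge. None of (F1)–(F3) involves a gradient or an inequality.

The connection with [LT08] can be described geometrically. The relations $uv_i=s\,\partial_i\phi$ are of the kind that define the blow-up of the ideal $(\phi,\nabla\phi)$. Our embeddings into $\Pi$ play the part of arcs through generic points of its exceptional divisor. Treating $z_1,\dots,z_d$ as constants supplies these arcs without constructing the blow-up or its normalization.

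The saving in the descent argument is more modest. Estimate (8) is inequality (15) of [AMA05]. It has the form of Caristi's condition [Car76], for which "distance plus potential" is a familiar monotone quantity. Using $V_k$ removes the deletion and renumbering of repeated iterates, the summation of step lengths, and the first-exit argument by contradiction.

#### 3.2.2 Finite length and more general costs

In the convergent case, the outer inequality in (8) holds for all large $k$; when $\phi_k=0$, both sides vanish. Summing it gives $\sum_k\|x_{k+1}-x_k\|<\infty$.

The argument of Section 3.1 also gives [AMA05, Theorem 3.4]. There, $\phi$ need not be analytic. It is continuous at an accumulation point, normalized as above, and satisfies $\|\nabla\phi(x)\|\ge\psi(\phi(x))$ at nearby points with $0<\phi(x)<\epsilon$. The function $\psi$ is positive and nondecreasing, and $1/\psi$ is integrable on $(0,\epsilon)$. One discards finitely many iterates so that $\phi_k<\epsilon$, and replaces $Nt^{1/N}$ by the concave function $\int_0^t d\tau/\psi(\tau)$.

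## 4 Conclusion

We have proved that strong descent sequences for a real analytic cost on $\mathbb R^n$ either escape to infinity or converge, starting from Weierstrass division, factoriality and the Newton–Puiseux theorem. As in [AMA05], the limit is not claimed to be a critical point, since the descent conditions allow stagnation. The statement proved is exactly that of [AMA05, Theorem 3.2], so the applications to line-search and trust-region methods in Section 4 of that paper carry over unchanged.
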